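# No Gomory-Hu Tree for Terminal Sets: Constant-Quality Cut Sparsifiers Need Superpolynomial Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Gomory-Hu tree represents the maximum flow values between all pairs of $k$ terminals in an undirected graph using only $k$ vertices, and it can now be built in almost-linear time. We show that no graph of size $\mathrm{poly}(k)$ can do the same for flows between *sets* of terminals, even up to an arbitrarily large constant factor. For every constant $\alpha$, some weighted undirected graphs with $k$ terminals require $k^{(\log\log k)^{1-o(1)}}$ vertices in every cut sparsifier of quality $\alpha$. The sparsifier may use arbitrary extra vertices and arbitrary nonnegative weights. If it must be obtained by contraction, the bound becomes $\exp(k^{\Omega_\alpha(1)})$. Both bounds are unconditional.**

***Index Terms*—Gomory-Hu trees, Cut sparsifiers, Lower bounds**

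## I. Introduction

Let $G=(V,E,w)$ be an undirected graph with nonnegative weights, and let $U\subseteq V$ be a set of $k$ terminals. Gomory and Hu [GH61] discovered that one weighted tree on $U$ has the same $(s,t)$-mincut value as $G$ for all $s,t\in U$. The tree also records the cuts: $V$ can be split into $k$ classes so that every pair of terminals has a mincut that is a union of classes (see [LP21]).

Abboud, Li, Panigrahi, and Saranurak [ALPS23] construct a Gomory-Hu tree of an $m$-edge graph in $m^{1+o(1)}$ time, for polynomially bounded weights. This is optimal up to the $o(1)$ in the exponent, so a substantial strengthening has to answer more queries. The natural candidates have many sources and many sinks. For $A\subseteq U$, let $\lambda_G(A)$ be the value of a maximum flow from $A$ to $U\setminus A$. Each such value costs only one max-flow computation. Does a small graph represent all of them?

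A weighted undirected graph $H$ with $U\subseteq V(H)$ is a *cut sparsifier of quality $\alpha$* if
$$\lambda_G(A)\le\lambda_H(A)\le\alpha\,\lambda_G(A)\qquad\text{for all }A\subseteq U .$$
Quality 1 requires $2^{\Omega(k)}$ vertices [KR13], [KR14], while quality $O(\log k/\log\log k)$ is possible with $k$ vertices [Moi09]. Whether a few extra vertices buy much better quality has been studied for over a decade [Chu12], [AGK14], [CT24]. We show that polynomially many extra vertices do not buy any constant quality.

**Theorem I.1.** *There is a constant $c>0$ such that the following holds for all sufficiently large $k$ and all $1\le\alpha\le\log\log k$. For some weighted undirected graph with $k$ terminals, every cut sparsifier of quality $\alpha$ has at least*
$$k^{\,c\log\log k/(\alpha\log\log\log k)^7}$$
*vertices.*

A sparsifier for multicommodity flows is in particular a cut sparsifier, so the bound applies to both notions.

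**Corollary I.2.** *For every constant $\alpha$, cut and flow sparsifiers of quality $\alpha$ require $k^{(\log\log k)^{1-o(1)}}$ vertices in the worst case. The size remains superpolynomial for quality $(\log\log k)^{1/8}$.*

If the representation must record the cuts themselves, as a Gomory-Hu tree does, the bound is exponential. Given a family of cuts, put two vertices in the same *class* if no cut of the family separates them.

**Theorem I.3.** *There is a constant $c>0$ such that for every $\alpha\ge1$ and all $k\ge k_0(\alpha)$, some weighted undirected graph with $k$ terminals has the following property. Every family of cuts that contains an $\alpha$-approximate mincut for each bipartition of the terminals has at least*
$$\exp\big(k^{\,c/(\alpha^2\log 2\alpha)}\big)$$
*classes. Hence every quality-$\alpha$ cut sparsifier obtained by contracting vertex sets has at least this many vertices.*

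The hard graphs have at most $k+2^k$ vertices. As in [ALPS23], their weights are integers bounded by a polynomial in the number of vertices. The theorems concern the size of graphs and partitions. They do not bound running times or the space of arbitrary data structures.

### A. Related Work

Table I lists the closest results. To our knowledge, no superpolynomial lower bound on cut sparsifiers was known for any fixed quality above 1, even for contractions.

| Restriction | Quality | Vertices | Reference |
|---|---|---|---|
| Pairs of terminals only | $1$ | $k$ | [GH61] |
| None | $1$ | $\le 2^{2^k}$ | [HKNR98] |
| None | $1$ | $\ge2^{\Omega(k)}$ | [KR13], [KR14] |
| None | $O(\log k/\log\log k)$ | $k$ | [Moi09] |
| Weights $\ge1$, total terminal degree $C$ | $O(1)$ | $O(C^3)$ | [Chu12] |
| Quasi-bipartite or planar $G$ | $1+\epsilon$ | $\tilde O(k/\mathrm{poly}(\epsilon))$ | [JLLS23], [CT24] |
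| $H$ is a contraction | $1+\epsilon$ | $\ge k^{\tilde\Omega(1/\epsilon)}$ | [CT24] |
| None | any constant | $\ge k^{(\log\log k)^{1-o(1)}}$ | **Theorem I.1** |
| $H$ is a contraction | any constant | $\ge\exp(k^{\Omega(1)})$ | **Theorem I.3** |

TABLE I: Sizes of graphs that preserve mincuts among $k$ terminals.

Without extra vertices, the quality must be $(\log k)^{\Omega(1)}$ [CLLM10], [MM10]. For trees with the terminals as leaves it must be $\Omega(\log k)$ (see [Haj26]). Lower bounds specific to multicommodity flows [KM23], [CTY26] do not imply lower bounds for cuts. Chitnis, Kamma, and Krauthgamer [CKK16] study exact analogues of the Gomory-Hu theorem for sets of constant size.

We use several ideas from earlier work.

- The connection between cut sparsifiers and Lipschitz maps into $L_1$ is due to Makarychev and Makarychev [MM10]. Euclidean subspaces of $\ell_1$ as obstructions to such maps go back to Johnson and Lindenstrauss [JL84].
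- A hypercube with cheap coordinate cuts is the hard instance in [CLLM10].
- Section V uses the random partition of [CKR04], gluing in the style of Lee and Naor [LN05], and a telescoping product of ball sizes as in [FRT04].
- Begun [Beg99] smooths maps that are Lipschitz up to an additive error, with a loss depending on the dimension of the domain. Lemma II.3 has a similar purpose, but depends on the number of points.

## II. Technical Overview

This section states three lemmas and derives Theorem I.1 from them. We first build a graph in which a small random sample of queries has cheap cuts, while a typical query is expensive. We then show that a small graph cannot behave this way, because its cheap cuts for the sample can be turned into cheap cuts for a typical query.

*a) Notation.* Logarithms are natural unless indicated. The value of a cut $S$ in $G$ is $\delta_G(S)$, so $\lambda_G(A)=\min\{\delta_G(S):S\cap U=A\}$. For $y\in\mathbb R^N$ we use the *normalized* norm $\|y\|_1=\frac1N\sum_j|y_j|$. Norms of functions on $\{\pm1\}^d$ refer to the uniform measure, and $L_1$ denotes the space of these functions.

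*b) Parameters.* Let $0<\eta\le10^{-3}$ and $\log k\ge\eta^{-8}$. Put
$$d=\Big\lfloor\frac{\log k}{\log(8/\eta^2)}\Big\rfloor-2,\qquad N=\lfloor e^{\eta^2d/8}\rfloor,\qquad \ell=\eta^5d,\qquad \zeta=e^{-\ell}.$$
Since $\log(8/\eta^2)\le1/(2\eta)$, we have $d\ge\eta\log k$. Therefore
$$\eta^{-2}\le\eta^6\log k\le\ell\le\log k,\qquad \zeta^{1/4}\le\eta,\qquad N\le k.\tag{1}$$

*c) The queries.* Give each terminal $t$ an independent standard Gaussian vector $p_t\in\mathbb R^d$. Each $x\in\{\pm1\}^d$ defines a query
$$A_x=\{t\in U:\langle x,p_t\rangle>0\}.$$
Write $h_t(x)=\mathbf 1[t\in A_x]$. Independently, draw a *sample* of uniform points $x_1,\dots,x_N\in\{\pm1\}^d$. Let $y_t=(h_t(x_j))_{j\le N}\in\{0,1\}^N$.

### A. Part I: A Graph That Recognizes the Sample

**Lemma II.1** (Hard Graph)**.** *With probability at least $3/4$, there is a graph $G$ on $k+2^N$ vertices such that:*

1. *every terminal has weighted degree at most $2/k$;*
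2. *$\lambda_G(A_{x_j})\le3\eta$ for every $j$;*
3. *$\mathbb E_x\,\lambda_G(A_x)\ge1/200$ for uniform $x\in\{\pm1\}^d$.*

*After scaling by a common factor, its weights are polynomially bounded integers.*

### B. Part II: From the Sample to All Queries

In any graph with terminal set $U$, the mincuts for the sampled queries give each vertex a *profile* in $\{0,1\}^N$, which lists its side in each cut. The profile of terminal $t$ is $y_t$. A Lipschitz map from profiles to $L_1$ that sends $y_t$ close to $h_t$ would give cheap cuts for a typical query. Lemma II.1 shows that such a map cannot always exist. It does exist if we allow an additive error $\zeta$, which is polynomially small in $k$ for fixed $\eta$.

**Lemma II.2** (Almost Lipschitz Map)**.** *With probability at least $1/2$, there is a linear map $T:\mathbb R^N\to L_1$ such that:*

1. *$\|Ty\|_1\le\|y\|_1+\zeta\|y\|_\infty$ for all $y\in\mathbb R^N$;*
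2. *$\frac1k\sum_{t\in U}\|Ty_t-h_t\|_1\le8\eta$.*

### C. Part III: Removing the Additive Error on Small Sets

The size of the sparsifier enters only here. There are $\Theta(\ell)$ dyadic distance scales above $\zeta$. In a set of $e^{O(\ell)}$ points, the balls around any point grow slowly at most of these scales. At such a scale a few profiles describe a whole neighborhood, and on the Boolean algebra they generate, the additive error is easy to remove.

**Lemma II.3** (Repair)**.** *There are constants $c_1,C_1>0$ such that the following holds for all sufficiently large $\ell$, with $\zeta=e^{-\ell}$. Let $T$ be a linear map from $\mathbb R^N$ to a normed space satisfying $\|Ty\|\le\|y\|_1+\zeta\|y\|_\infty$. Let $\Omega\subseteq\{0,1\}^N$ satisfy*
$$\log|\Omega|\le c_1\,\ell\log\ell/\log\log\ell.\tag{2}$$
*Then there is a map $F$ on $\Omega$ such that, for all $y,y'\in\Omega$,*
$$\|F(y)-Ty\|\le8\zeta^{1/4},\qquad \|F(y)-F(y')\|\le C_1\log\log\ell\cdot\|y-y'\|_1 .$$

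### D. Conclusion: Proof of Theorem I.1

Set $\eta=1/(C\alpha\log\log\log k)$ for a large absolute constant $C$. For large $k$ we have $\log k\ge\eta^{-8}$ and $\ell\ge\sqrt{\log k}$. Fix an outcome for which Lemmas II.1 and II.2 both hold, and let $H$ be a quality-$\alpha$ cut sparsifier of $G$.

For each $j$, choose a minimum cut $S_j$ of $H$ subject to $S_j\cap U=A_{x_j}$. For $v\in V(H)$ let $y_v=(\mathbf 1[v\in S_j])_{j\le N}$. On terminals this agrees with the earlier definition. Then
$$\sum_{uv\in E(H)}w_H(uv)\,\|y_u-y_v\|_1=\frac1N\sum_j\lambda_H(A_{x_j})\le3\alpha\eta.\tag{3}$$

Suppose that $\Omega=\{y_v:v\in V(H)\}$ satisfies (2), and take $F$ from Lemma II.3. Draw $x\in\{\pm1\}^d$ and $\tau\in[0,1]$ uniformly, and set
$$S=\{v\in V(H):F(y_v)(x)>\tau\}.$$
An edge $uv$ is cut with probability at most $\|F(y_u)-F(y_v)\|_1$. By (3),
$$\mathbb E\,\delta_H(S)\le3\alpha\eta\,C_1\log\log\ell\le 3C_1/C.$$
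A terminal $t$ lies in $(S\cap U)\triangle A_x$ with probability at most $\|F(y_t)-h_t\|_1$. The average of this bound over $t$ is at most $8\zeta^{1/4}+8\eta\le16\eta$.

Moving one terminal across a cut of $G$ changes its value by at most $2/k$. Also, $\lambda_G(S\cap U)\le\lambda_H(S\cap U)\le\delta_H(S)$. Hence
$$\frac1{200}\le\mathbb E\,\lambda_G(A_x)\le\mathbb E\,\delta_H(S)+\frac2k\,\mathbb E\,|(S\cap U)\triangle A_x|\le\frac{3C_1}{C}+32\eta .$$
This is false for large $C$. So (2) fails, and by (1),
$$\log|V(H)|\ \ge\ \log|\Omega|\ >\ c_1\eta^6\log k\cdot\frac{\log\log k}{2\log\log\log k}.$$
Substituting $\eta$ proves the theorem. ∎

## III. The Hard Graph

### A. Construction

For $x\in\{\pm1\}^d$ let $u_x=x/\sqrt d$, and write $u_j=u_{x_j}$. The weights are defined through an auxiliary experiment. Let $P,P'\in\mathbb R^d$ and $\xi\in\mathbb R^N$ be independent standard Gaussian vectors, and put
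$$\theta=\frac{P+\eta P'}{\sqrt{1+\eta^2}},\qquad Y_j=\langle u_j,\theta\rangle+\eta\,\xi_j,\qquad Z_j=\operatorname{sgn}Y_j .$$

The vertex set of $G$ is $U\cup\{\pm1\}^N$. There are two kinds of edges.

- Terminal $t$ is joined to each $z\in\{\pm1\}^N$ with weight $\frac1k\Pr[Z=z\mid P=p_t]$.
- Let $e=\{z^+,z^-\}$ be a hypercube edge in direction $j$, with $z^\pm_j=\pm1$. It has weight $\eta\,b(e)$, where $b(e)=\eta^{-1}\mathbb E\big[\xi_j\mathbf 1[Z=z^+]\big]$.

We have $b(e)\ge0$, because $\mathbf 1[Z=z^+]$ is nondecreasing in $\xi_j$ when the other variables are fixed.

Finally, let $m$ be the number of edges and $W=\lceil2m/\eta\rceil$. Round every weight up to a multiple of $1/W$. This adds at most $\eta/2$ to any cut. Since $m\ge k2^N$, each terminal has degree at most $1/k+2^N/W\le2/k$. Scaling by $W$ gives polynomially bounded integer weights. We work with the unscaled weights.

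### B. Cuts of the Hypercube

Describe a cut of the hypercube by $g:\{\pm1\}^N\to\{\pm1\}$. Let $\partial(g)$ be the sum of $b(e)$ over the edges that it cuts. Define
$$a_j(g)=\eta^{-1}\mathbb E[\xi_j\,g(Z)],\qquad \operatorname{err}_x(g)=\Pr[g(Z)\ne\operatorname{sgn}\langle u_x,P\rangle].$$
The weights are designed for the following form of Gaussian integration by parts.

**Lemma III.1.** *For every $g$,*
$$\mathbb E[\theta\,g(Z)]=\sum_j a_j(g)\,u_j\qquad\text{and}\qquad\sum_j|a_j(g)|\le2\,\partial(g).$$
*If $\operatorname{err}_x(g)\le1/100$, then $\sum_ja_j(g)\langle u_x,u_j\rangle\ge1/2$.*

*Proof.* The centered vector $\theta-\eta^{-1}\sum_j\xi_ju_j$ has covariance $u_i-u_i=0$ with each $Y_i$. These variables are jointly Gaussian, so the vector is independent of $Z$. This gives the identity.

The variable $\xi_j$ is centered and independent of $(Z_i)_{i\ne j}$. For an edge $e=\{z^+,z^-\}$ in direction $j$, it follows that $\mathbb E[\xi_j\mathbf 1[Z=z^-]]=-\eta\,b(e)$. Hence
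$$a_j(g)=\sum_{e\text{ in direction }j}b(e)\big(g(z^+)-g(z^-)\big),$$
which gives the inequality.

For the last claim, the identity and Cauchy-Schwarz give
$$\sum_ja_j(g)\langle u_x,u_j\rangle=\mathbb E[\langle u_x,\theta\rangle g(Z)]\ge\mathbb E[\langle u_x,\theta\rangle\operatorname{sgn}\langle u_x,P\rangle]-2\sqrt{\operatorname{err}_x(g)}.$$
The last expectation equals $\sqrt{2/(\pi(1+\eta^2))}\ge0.79$. ∎

Next we show that $k$ terminals simulate the Gaussian vector $P$ for all cuts at once. This is a second-moment version of the soft covering argument [Wyn75].

**Lemma III.2.** *With probability at least $3/4$ over the vectors $p_t$ and the sample, both of the following hold.*

1. *$|\langle u_i,u_j\rangle|\le\eta$ for all $i\ne j$.*
2. *For every $x$ and every cut $S$ with $S\cap U=A_x$, the function $g$ that equals $+1$ exactly on the hypercube vertices in $S$ satisfies*
$$\big|\delta_G(S)-\operatorname{err}_x(g)-\eta\,\partial(g)\big|\le\eta.\tag{4}$$

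*Proof.* By Hoeffding's inequality, item 1 fails with probability at most $N^2e^{-\eta^2d/2}\le e^{-\eta^2d/4}\le1/8$.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Let $\Lambda(p,\cdot)$ be the density, relative to $\gamma$, of $\theta$ given $P=p$. Corresponding coordinates of $P$ and $\theta$ have correlation $\rho=(1+\eta^2)^{-1/2}$. A Gaussian integral gives, for independent $p,\vartheta\sim\gamma$,
$$\mathbb E\,\Lambda(p,\vartheta)^2=(1-\rho^2)^{-d}\le(2/\eta^2)^d .$$
Define
$$\Delta_x=\mathbb E_{\vartheta\sim\gamma}\Big|\frac1k\sum_t\operatorname{sgn}\langle x,p_t\rangle\Lambda(p_t,\vartheta)-\mathbb E_{p\sim\gamma}\big[\operatorname{sgn}\langle x,p\rangle\Lambda(p,\vartheta)\big]\Big|.$$
The variance bound for an average of independent variables gives $\mathbb E\Delta_x\le\sqrt{(2/\eta^2)^d/k}$. Since $k\ge(8/\eta^2)^{d+2}$, we get $\mathbb E\sum_x\Delta_x\le\eta^2/8$. So with probability at least $7/8$, every $\Delta_x$ is at most $\eta$.

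Let $\bar g(\vartheta)=\mathbb E[g(Z)\mid\theta=\vartheta]\in[-1,1]$. Before rounding, the terminal edges cut by $S$ have total weight
$$\frac12-\frac12\,\mathbb E_{\vartheta\sim\gamma}\Big[\bar g(\vartheta)\cdot\frac1k\sum_t\operatorname{sgn}\langle x,p_t\rangle\Lambda(p_t,\vartheta)\Big].$$
Replacing the average over $t$ by an expectation over $p\sim\gamma$ turns this into $\operatorname{err}_x(g)$, and changes it by at most $\Delta_x/2\le\eta/2$. The hypercube edges contribute $\eta\,\partial(g)$. Rounding adds at most $\eta/2$. ∎

### C. Proof of Lemma II.1

Assume the conclusions of Lemma III.2. The degrees and weights were checked above.

For the query $x_j$, use $g(z)=z_j$. Two jointly Gaussian centered variables with correlation $\cos\phi$ have different signs with probability $\phi/\pi$. Apply this to $\langle u_j,P\rangle$ and $\langle u_j,\theta\rangle$, and then to $\langle u_j,\theta\rangle$ and $Y_j$. In both cases $\phi=\arctan\eta$, so $\operatorname{err}_{x_j}(g)\le2\eta/\pi$. Moreover,
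$$\partial(g)=\eta^{-1}\mathbb E\big[\xi_j\mathbf 1[Y_j>0]\big]=\big(2\pi(1+\eta^2)\big)^{-1/2}\le0.4 .$$
Now (4) gives $\lambda_G(A_{x_j})\le3\eta$.

Call $x$ *far* if $|\langle u_x,u_j\rangle|\le\eta$ for all $j$. A uniform $x$ is far with probability at least $1-2Ne^{-\eta^2d/2}\ge0.9$. For far $x$ and any $g$, Lemma III.1 shows that either $\operatorname{err}_x(g)>1/100$ or $2\eta\,\partial(g)\ge1/2$. By (4), $\lambda_G(A_x)\ge1/100-\eta\ge0.009$. Thus $\mathbb E_x\lambda_G(A_x)\ge1/200$. ∎

### D. Proof of Theorem I.3

We show that every approximate mincut for the query $x_j$ retains information about the noise $\xi_j$. Take $\eta=1/(1000\alpha)$ and assume the conclusions of Lemma III.2. Let $g_j$ describe an $\alpha$-approximate mincut for $A_{x_j}$ from the given family. By (4),
$$\operatorname{err}_{x_j}(g_j)+\eta\,\partial(g_j)\le3\alpha\eta+\eta\le1/250 .$$
Lemma III.1 and item 1 of Lemma III.2 give $1/2\le a_j(g_j)+2\eta\,\partial(g_j)$. Hence $a_j(g_j)\ge1/4$.

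Let $\mathbf g(z)=(g_j(z))_{j\le N}$ take $L$ distinct values. The family then has at least $L$ classes. The expected maximum of $L$ centered Gaussians of variance $N$ is at most $\sqrt{2N\log L}$, so
$$\frac{\eta N}4\le\mathbb E\langle\xi,\mathbf g(Z)\rangle\le\mathbb E\max_z\langle\xi,\mathbf g(z)\rangle\le\sqrt{2N\log L}.$$
Therefore $\log L\ge\eta^2N/32$. Since $N=k^{\Omega(\eta^2/\log(1/\eta))}$, the bound follows for $k\ge k_0(\alpha)$.

If a sparsifier $H$ is a contraction of $G$, its mincuts lift to cuts of $G$ with the same values. These cuts have at most $|V(H)|$ classes. ∎

## IV. The Almost Lipschitz Map

We prove Lemma II.2. The sample is far too small to represent all functions on $\{\pm1\}^d$, but it represents all polynomials of degree $\eta^3d$. We therefore use a truncated noise operator.

For $\Gamma\subseteq[d]$ let $\chi_\Gamma(x)=\prod_{i\in\Gamma}x^{(i)}$, where $x^{(i)}$ is the $i$-th coordinate of $x$. Let $\mathcal Nf(x)=\mathbb Ef(x')$, where $x'$ is obtained by flipping each coordinate of $x$ independently with probability $\eta^2$. Then $\mathcal N\chi_\Gamma=\beta^{|\Gamma|}\chi_\Gamma$ for $\beta=1-2\eta^2$.

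Put $R=\lfloor\eta^3d\rfloor$, and let $\mathcal N_Rf$ be the part of $\mathcal Nf$ of degree at most $R$. If $\|f\|_\infty\le1$, Parseval's identity gives
$$\|\mathcal Nf-\mathcal N_Rf\|_2\le\beta^{R+1}\le e^{-2\eta^5d}=\zeta^2.\tag{5}$$
The number $D$ of sets $\Gamma$ with $|\Gamma|\le R$ is at most $(e/\eta^3)^{\eta^3d}\le e^{\eta^2d/32}$. Hence
$$\sqrt{D/N}\le\sqrt2\,e^{-3\eta^2d/64}\le\zeta^2.\tag{6}$$
Define
$$Ty=\sum_{|\Gamma|\le R}\beta^{|\Gamma|}\Big(\frac1N\sum_jy_j\chi_\Gamma(x_j)\Big)\chi_\Gamma .$$

*a) The norm bound.* Let $\mathcal Q$ be the set of polynomials $q$ of degree at most $R$ with $\|q\|_2\le1$. Let $\psi(a)=\max(|a|-1,0)$, and set
$$X=\sup_{q\in\mathcal Q}\Big(\frac1N\sum_j\psi(q(x_j))-\mathbb E_x\psi(q(x))\Big)\ge0 .$$
For any 1-Lipschitz $\psi$, the symmetrization and contraction inequalities [SB14, Lemmas 26.2 and 26.9] give
$$\mathbb EX\le2\,\mathbb E\sup_{q\in\mathcal Q}\frac1N\sum_j\varepsilon_jq(x_j),$$
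where the $\varepsilon_j$ are independent uniform signs. This supremum is the Euclidean norm of the vector $\big(\frac1N\sum_j\varepsilon_j\chi_\Gamma(x_j)\big)_{|\Gamma|\le R}$, whose expected square is $D/N$. By (6) and Markov's inequality, $X\le8\zeta^2$ with probability at least $3/4$.

Assume this event. Given $y$, let $\sigma=\operatorname{sgn}(Ty)$ and $q=\mathcal N_R\sigma\in\mathcal Q$. Since $|\mathcal N\sigma|\le1$, we have $\psi(q)\le|q-\mathcal N\sigma|$ pointwise. So $\mathbb E_x\psi(q(x))\le\zeta^2$ by (5). Using $|q|\le1+\psi(q)$,
$$\|Ty\|_1=\mathbb E_x[\sigma(x)\,Ty(x)]=\frac1N\sum_jy_jq(x_j)\le\|y\|_1+9\zeta^2\|y\|_\infty .$$
As $9\zeta^2\le\zeta$, item 1 holds.

*b) The terminals.* Fix $p_t$. Each coefficient $\frac1N\sum_jh_t(x_j)\chi_\Gamma(x_j)$ is an unbiased estimate of the corresponding Fourier coefficient of $h_t$, with variance at most $1/N$. Hence $\mathbb E\|Ty_t-\mathcal N_Rh_t\|_2\le\sqrt{D/N}$.

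Now let $p_t$ be random. If $x$ and $x'$ differ in a fraction $a$ of their coordinates, then
$$\Pr[h_t(x)\ne h_t(x')]=\arccos(1-2a)/\pi\le\sqrt a .$$
By Jensen's inequality, $\mathbb E\|\mathcal Nh_t-h_t\|_1\le\eta$. Together with (5) and (6), this gives
$$\mathbb E\|Ty_t-h_t\|_1\le\eta+2\zeta^2\le2\eta .$$
By Markov's inequality, item 2 holds with probability at least $3/4$. Both items therefore hold with probability at least $1/2$. ∎

## V. Repairing the Map on a Small Set

We prove Lemma II.3 in three steps: near a few points, at one scale, and across scales. Distances are measured in $\|\cdot\|_1$. Put
$$K=\lfloor\ell/2\rfloor,\qquad Q=\lceil\log\ell\rceil,\qquad M=\Big\lfloor\frac{\ell}{12\log(7Q)}\Big\rfloor,\qquad r_s=\zeta^{1/4}(7Q)^{-s}\quad(0\le s\le3M).$$
Then $Q\ge3$, $2^K\zeta\le\sqrt\zeta$, and every $r_s\ge\sqrt\zeta$. For $y,y'\in\{0,1\}^N$ and every $s$, the hypothesis on $T$ implies
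$$\|Ty-Ty'\|\le\|y-y'\|_1+r_s.\tag{7}$$

### A. Near a Few Points

**Claim V.1.** *For every $B\subseteq\{0,1\}^N$ with $1\le|B|\le K$ there is a 2-Lipschitz linear map $T_B$ such that*
$$\|T_By-Ty\|\le2\operatorname{dist}(y,B)+2\sqrt\zeta\qquad\text{for all }y\in\{0,1\}^N .$$

*Proof.* Partition $[N]$ into at most $2^K$ atoms, putting $i$ and $j$ together if $b_i=b_j$ for all $b\in B$. Call an atom *large* if it has at least $\zeta N$ elements. Let $\Pi y$ equal the average of $y$ on each large atom, and zero elsewhere. Then $\|\Pi y\|_1\le\|y\|_1$. Set $T_B=T\Pi$.

The indicator vector of a large atom $I$ satisfies $\|T\mathbf 1_I\|\le\|\mathbf 1_I\|_1+\zeta\le2\|\mathbf 1_I\|_1$. Summing over the large atoms gives $\|T_By\|\le2\|\Pi y\|_1\le2\|y\|_1$ for every $y\in\mathbb R^N$.

Each $b\in B$ is constant on atoms, so $\|\Pi b-b\|_1\le2^K\zeta\le\sqrt\zeta$. For $y\in\{0,1\}^N$ we get $\|\Pi y-y\|_1\le2\|y-b\|_1+\sqrt\zeta$ and $\|\Pi y-y\|_\infty\le1$. Apply the hypothesis on $T$ to $\Pi y-y$. ∎

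### B. One Scale

Let $\operatorname{Ball}(y,r)=\{y'\in\Omega:\|y-y'\|_1\le r\}$. Say that $y\in\Omega$ is *good* at scale $s\in\{1,\dots,3M\}$ if
$$|\operatorname{Ball}(y,r_{s-1})|\le K\,|\operatorname{Ball}(y,r_s)| .$$
The ratios of consecutive ball sizes are at least 1, and their product is at most $|\Omega|$. So $y$ fails to be good at no more than $\log|\Omega|/\log K$ scales. If $c_1$ is small enough, (2) gives:
$$\text{every }y\in\Omega\text{ is good at all but at most }M/2\text{ scales.}\tag{8}$$
Let $\Omega_s$ be the set of points that are good at scale $s$. The distance to an empty set is infinite.

**Claim V.2.** *For each $s$ there is a 38-Lipschitz map $F_s$ on $\{y\in\Omega:\operatorname{dist}(y,\Omega_s)\le r_s\}$ with $\|F_s(y)-Ty\|\le8r_s$.*

*Proof.* Write $r=r_s$. Choose a maximal subset of $\Omega_s$ with pairwise distances greater than $2r$, and call its points *centers*. Every point of the domain is within $3r$ of a center.

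Any ball of radius $3Qr$ contains at most $K$ centers. To see this, choose among its centers the one, $v$, that minimizes $|\operatorname{Ball}(v,r)|$. The radius-$r$ balls around all these centers are disjoint and lie in $\operatorname{Ball}(v,7Qr)$. Since $v$ is good, that ball has at most $K|\operatorname{Ball}(v,r)|$ points.

For a center $v$, let $B(v)$ be the set of centers within $3Qr$ of $v$. Order the centers uniformly at random, and independently draw $\varrho$ uniformly from $[Qr,2Qr]$. Let $v(y)$ be the first center within $\varrho$ of $y$, which exists because $Q\ge3$. Define
$$F_s(y)=\mathbb E\big[T_{B(v(y))}\,y\big].$$
The center nearest to $y$ is within $3r+2Qr\le3Qr$ of $v(y)$, so it belongs to $B(v(y))$. By Claim V.1, in every outcome,
$$\|T_{B(v(y))}\,y-Ty\|\le6r+2\sqrt\zeta\le8r.\tag{9}$$
This proves the error bound.

Let $y,y'$ be points of the domain at distance $a$. If $a\ge r$, then (7) and (9) give $\|F_s(y)-F_s(y')\|\le17r+a\le18a$.

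Suppose $a<r$. At most $K$ centers lie within $2Qr$ of $\{y,y'\}$. Sort them by their distance to this pair. If $v(y)\ne v(y')$, then the first center in the random order that is within $\varrho$ of the pair is within $\varrho$ of exactly one of its points.

For the $i$-th nearest center to play this role, two independent events must occur. The radius $\varrho$ must fall between its distances to $y$ and $y'$, and it must precede the $i-1$ nearer centers. Hence
$$\Pr[v(y)\ne v(y')]\le\sum_{i=1}^K\frac a{Qr}\cdot\frac1i\le\frac{2a}r .$$
When the centers agree, the two images differ by at most $2a$. Otherwise they differ by at most $18r$, by (7) and (9). The expected difference is at most $38a$. ∎

### C. Combining the Scales

Different points may be good at different scales. Each point will use the coarsest available scale on a random list. The list is chosen so that, for every point, a good scale appears early in expectation.

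Let $m_2=\lceil\log_2M\rceil$ and $m_1=\lceil\log_2m_2\rceil=O(\log\log\ell)$. The list consists of:

- $m_1$ independent uniform scales from $\{1,\dots,M\}$;
- $m_2$ independent uniform scales from $\{M+1,\dots,2M\}$;
- all scales in $\{2M+1,\dots,3M\}$.

Sort it in increasing order. Let $J(y)$ be the position of the first listed scale at which $y$ is good. By (8), $y$ is good at no fewer than half of the scales in each of the three ranges. So $J(y)$ always exists, and
$$\mathbb EJ(y)\le m_1+2^{-m_1}m_2+2^{-m_2}M\le m_1+2.\tag{10}$$

Independently, draw $\tau\in[0,1]$ uniformly. Call $y$ *eligible* at scale $s$ if $\operatorname{dist}(y,\Omega_s)\le\tau r_s$. Let $s(y)$ be the first listed scale at which $y$ is eligible. A good point is always eligible, so $s(y)$ is among the first $J(y)$ entries. Define
$$F(y)=\mathbb E\big[F_{s(y)}(y)\big].$$
Claim V.2 gives $\|F(y)-Ty\|\le8\zeta^{1/4}$.

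Let $y,y'\in\Omega$ be at distance $a$, and fix the list. If $s(y)=s(y')$, their images differ by at most $38a$. Otherwise let $s=\min\{s(y),s(y')\}$. Both images are within $8r_s$ of the corresponding values of $T$, because the radii decrease with the scale. By (7), they differ by at most $17r_s+a$.

In this second case, $s$ is among the first $J(y)$ entries, and exactly one of $y,y'$ is eligible at $s$. For a fixed $s$, the latter event has probability at most $a/r_s$ over $\tau$. The expected difference for the fixed list is therefore at most $38a+17a\,J(y)$. Averaging over the list and using (10),
$$\|F(y)-F(y')\|\le\big(38+17(m_1+2)\big)\,a=O(\log\log\ell)\cdot a .$$
This proves Lemma II.3. ∎

## VI. Future Work

First, the true size of constant-quality cut sparsifiers is open. The factor $\log\log k$ in our exponent comes from Claim V.1, which handles only $O(\log k)$ points at a time. Can the bound be raised to $k^{\Omega(\log k)}$, or to the exponential bound that holds for contractions?

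Second, Corollary I.2 excludes polynomial size up to quality $(\log\log k)^{1/8}$, while logarithmic quality needs no extra vertices. What is the best quality achievable with $\mathrm{poly}(k)$ vertices?

Finally, the proof of Theorem I.1 uses the vertices of the sparsifier and does not count bits. Can a data structure with $\mathrm{poly}(k)$ bits approximate all the values $\lambda_G(A)$ within a constant factor, when these values lie in a polynomial range?
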